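# Approximate Policy Iteration: A Trade-off between Greedy Closure and Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Conservative Policy Iteration (CPI) and Policy Search by Dynamic Programming (PSDP$_\infty$) need their sampling distribution to cover only an optimal policy. The standard guarantees of Approximate Policy Iteration (API) need it to cover all policies. The schemes also ask different things of the policy space $\Pi$. API needs $\Pi$ to contain a greedy policy for the value of each member, while the other two need this for combinations of many members. Scherrer (2014) left open what this difference amounts to.

We measure it by the number $m$ of members combined. We study a finite $\Pi$ in a discounted problem with $A$ actions and effective horizon $\tau$, when only an optimal policy is covered. We obtain three results.

1. Any learner can need $A^{\Omega(\tau/m)}$ samples, provided $A$ exceeds a fixed polynomial in $m$. This holds even if $\Pi$ is exactly closed for all state-independent combinations of $m$ members, contains the covered optimal policy, and can be tested with a simulator.
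2. A new scheme needs $A^{O(\tau/m)}$ samples, up to polynomial factors, when the concentrability constant is polynomially bounded. It assumes closure only for $m$-periodic policies, or only for uniform mixtures of $m\le 1/(1-\gamma)$ policies.
3. If greedy actions are separated by a margin, exact closure with $m=1$ suffices for a sample complexity polynomial in all parameters and in the inverse margin.

Thus, in general, no sample-efficient algorithm combines the closure assumption of API with the concentrability constant of CPI.

## 1. Introduction

Let $(\mathcal S,\mathcal A,P,r,\gamma)$ be a discounted Markov Decision Process (MDP). The state space is finite but arbitrarily large, there are $A$ actions, and the reward is $r:\mathcal S\to[0,1]$. We write $H=1/(1-\gamma)$. A stationary policy $\pi$ has a kernel $P_\pi$, a Bellman operator $T_\pi v=r+\gamma P_\pi v$, and a value $v_\pi\in[0,H]$. It is greedy for $v$ if $T_\pi v=Tv$, where $Tv=\max_{\pi'}T_{\pi'}v$. Its occupancy measure from a distribution $\nu$ is $d_{\pi,\nu}=(1-\gamma)\nu(I-\gamma P_\pi)^{-1}$. We denote by $\pi_*$ an optimal policy and by $v_*$ its value. The *loss* of a policy $\pi$ is $\mu(v_*-v_\pi)$, where $\mu$ is the initial distribution.

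A *learner* knows $\mathcal S,\mathcal A,r,\gamma$ and a finite set $\Pi$ of deterministic stationary policies. One *sample* is a draw from $\mu$, from a reset distribution $\nu$, or from $P(\cdot|s,a)$ at a state $s$ that the learner has already seen. The learner outputs a policy, which is then run without further access to the simulator. This policy may be randomized, may depend on the history, and need not be built from $\Pi$.

Scherrer (2014) compared Policy Iteration schemes under the assumption that every greedy step has error at most $\epsilon$. He ranked them by the concentrability constant that multiplies $\epsilon$, and found that CPI and PSDP$_\infty$ can be arbitrarily better than API. He also warned that $\epsilon$ does not mean the same thing for all schemes, and proposed to study what it hides.

This paper carries out that study. We show that the better constant is paid for by a stronger assumption on $\Pi$, and we determine how many samples are needed when that assumption is weakened. Section 2 describes the algorithms and their assumptions. Section 3 states the results, and Section 4 discusses them. The proofs are in the appendices.

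## 2. Algorithms

For a family $\mathcal F$ of policies, define the *closure error*

$$
\epsilon(\mathcal F)=\sup_{\sigma\in\mathcal F}\ \min_{\pi\in\Pi}\ \|Tv_\sigma-T_\pi v_\sigma\|_\infty .
$$

We say that $\Pi$ is *closed* for $\mathcal F$ if $\epsilon(\mathcal F)=0$. Each scheme needs a small closure error for the policies that it evaluates.

**API.** This scheme (Bertsekas & Tsitsiklis, 1996) evaluates only members of $\Pi$. The relevant quantity $\epsilon(\Pi)$ is a sup-norm version of the inherent greedy error of Lazaric et al. (2010).

**NSPI($m$).** Non-Stationary Policy Iteration (Scherrer & Lesner, 2012) evaluates policies that loop over $m$ members of $\Pi$. We call this family $\mathrm{Per}_m$.

**CPI.** This scheme (Kakade & Langford, 2002) evaluates stochastic mixtures that gain one member per iteration. We write $\mathrm{Mix}_m$ for the mixtures $\frac1m\sum_{j=1}^m\pi_j$, in which a member is drawn afresh at each step.

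**PSDP$_\infty$.** This scheme (Bagnell et al., 2003; Scherrer, 2014) evaluates $T_{\pi_k}\cdots T_{\pi_1}r$. To reach a loss $\delta$, it lets $k$ grow to the order of the *effective horizon*

$$
\tau=\frac{\log(H/\delta)}{\log(1/\gamma)} .
$$

**General schedules.** Fix $\pi_1,\dots,\pi_m\in\Pi$. A *schedule* is a random sequence $j_0,j_1,\dots$ in $[m]=\{1,\dots,m\}$ together with a random horizon $k\le\infty$, both independent of the trajectory. Its value is $\mathbb E[T_{\pi_{j_0}}\cdots T_{\pi_{j_{k-1}}}r]$. Let $\mathrm{Sch}_m$ be the family of all such combinations. It contains all the policies above that involve at most $m$ members. Since members may be repeated,

$$
\epsilon(\Pi)\ \le\ \epsilon(\mathrm{Per}_m),\ \epsilon(\mathrm{Mix}_m)\ \le\ \epsilon(\mathrm{Sch}_m).
$$

**SCPI($m$).** We now introduce *Self-Consistent Policy Iteration*. Its iterates are tuples of $m$ members of $\Pi$, one per *slot*. The active slot advances cyclically for $\mathrm{Per}_m$ and is redrawn uniformly for $\mathrm{Mix}_m$.

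The scheme looks for a new tuple that is nearly greedy for the old one on the states that *the new tuple itself* visits from $\nu$. One iteration goes as follows.

1. Set $V_j=\Pi$ for every slot $j$.
2. Draw $\pi_j$ uniformly from $V_j$, independently across slots.
3. For each $j$, collect episodes that play uniformly random actions in slot $j$ and the drawn policies in the other slots. By importance weighting, estimate how far each $\pi\in V_j$ would be from greedy during its first $\ell$ moves in slot $j$. Remove from $V_j$ the policies that are too far.
4. If no drawn policy was removed, accept $(\pi_1,\dots,\pi_m)$. Otherwise return to step 2.

The output is a random iterate from the second half of the run. Appendix A gives the estimator and the parameters.

The idea of training on the learned policy's own states is taken from DAgger (Ross et al., 2011). The elimination follows the halving principle (Littlestone, 1988), and the reuse of random trajectories follows Kearns et al. (1999). The point of the combination is that each slot is tested separately. One slot makes only about $\tau/m$ relevant moves, so the importance weights are about $A^{\tau/m}$ instead of $A^\tau$.

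## 3. Analysis

We use the two best constants in the hierarchy of Scherrer (2014).

**Definition 1.** Let $C_{\pi_*}$ be the least $C$ such that $d_{\pi_*,\mu}\le C\nu$. Let $c_{\pi_*}(i)$ be the least $c$ such that $\mu P_{\pi_*}^i\le c\nu$, and set

$$
C^{(1)}_{\pi_*}=(1-\gamma)\sum_{i\ge0}\gamma^ic_{\pi_*}(i).
$$

Summing over $i$ gives $C_{\pi_*}\le C^{(1)}_{\pi_*}$. The next constant in the hierarchy, $C^{(1,0)}$, is defined like $C^{(1)}_{\pi_*}$ with a maximum over all sequences of $i$ policies. Table 1 places our results among the known ones.

| $\Pi$ is closed for | Constant | Samples | Reference |
|---|---|---|---|
| its members (API) | $C^{(1,0)}$ | polynomial | Scherrer (2014) |
| all mixtures (CPI) | $C_{\pi_*}$ | polynomial | Kakade & Langford (2002) |
| sequences of length about $\tau$ (PSDP$_\infty$) | $C_{\pi_*}$ | polynomial | Scherrer (2014) |
| $\mathrm{Per}_m$, $\mathrm{Mix}_m$ or $\mathrm{Sch}_m$ | $C_{\pi_*}$ or $C^{(1)}_{\pi_*}$ | $A^{\Theta(\tau/m)}$ | Corollary 1 |
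| its members, with a margin | $C_{\pi_*}$ | polynomial | Theorem 3 |

**Table 1. Sample complexity under exact closure.** The first three rows combine the cited bounds with standard estimation of a greedy step. The fourth holds up to polynomial factors, in the range of parameters of Corollary 1.

Our first result is a lower bound for every learner.

**Theorem 1.** *Let $m,\ell\ge1$, $\gamma\in(0,1)$ and $A\ge6(m+1)^2$. There exist $\mathcal S$, $r$, $\mu$, a space $\Pi$ with $\log|\Pi|\le7(m\ell+1)\log A$, and a family of pairs $(P,\nu)$ with the following properties.*

*(i) In each instance, $\epsilon(\mathrm{Sch}_m)=0$.*

*(ii) In each instance, $\Pi$ contains an optimal policy $\pi_*$ with $C_{\pi_*}\le C^{(1)}_{\pi_*}\le16$.*

*(iii) Every learner that uses at most*

$$
\frac1{20}\left(\frac{A}{3(m+1)^2}\right)^{\ell}-(m+1)\ell-2
$$

*samples has, on some instance, an expected loss greater than $\gamma^{(m+1)\ell+2}H/8$.*

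The instances consist of a tree followed by a corridor. The path taken in the tree determines a hidden bit. If the bit is 1, the corridor is easy to cross. If it is 0, crossing requires a secret key. A learner that does not know the key obtains the bit 1 only half of the time.

Each member of $\Pi$ carries a candidate key, and a member with a wrong key gives up after $\ell$ moves in the corridor. Any combination of $m$ members that crosses the corridor must therefore use the right key, so its value does not depend on the bit. This is how $\Pi$ can be closed without containing any policy that predicts the bit.

Our second result shows that the exponent has the right order.

**Theorem 2.** *Let $\mathcal F=\mathrm{Per}_m$ and $\lambda=\gamma^m$, or let $\mathcal F=\mathrm{Mix}_m$ and $\lambda=\gamma/(\gamma+m(1-\gamma))$. Suppose that bounds $C\ge C_{\pi_*}$ and $\epsilon\ge\epsilon(\mathcal F)$ are known. For $\delta\in(0,1]$, set*

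$$
\ell=\left\lceil\frac{\log(12CH^3/\delta)}{\log(1/\lambda)}\right\rceil .
$$

*Then SCPI($m$) uses at most $A^\ell\cdot\mathrm{poly}(m,C,H,\log|\Pi|,1/\delta)$ samples and returns a policy of $\mathcal F$ whose expected loss is at most*

$$
\frac{4C\epsilon}{(1-\gamma)^2}+\delta .
$$

*It only runs ordinary trajectories started from $\nu$.*

For every $m$, this performance bound has the form known for CPI. In particular, it lacks the additional term in the bounds for NSPI($m$), which is $\gamma^m$ times a constant involving all policies. Theorem 1 shows that removing that term has an exponential cost in samples for any method.

**Corollary 1.** *Assume that $\gamma\ge\frac12$, $\delta\le1$, $H/\delta\ge1024$ and $16\le C\le H/\delta$. Assume also that $m\le\tau/4$, $A\ge9(m+1)^4$ and $B\ge7\tau\log A$. Let $\mathcal F$ be $\mathrm{Per}_m$, $\mathrm{Sch}_m$ or, if $m\le H$, $\mathrm{Mix}_m$.*

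*Let $n^*$ be the least number of samples with which some learner has expected loss at most $\delta$ on all instances such that $\epsilon(\mathcal F)=0$, $C_{\pi_*}\le C$ and $\log|\Pi|\le B$. Then*

$$
\tfrac1{20}A^{\tau/(16m)}-\tau\ \le\ n^*\ \le\ A^{11\tau/m}\cdot\mathrm{poly}(m,C,H,B,1/\delta).
$$

*The same holds with $C^{(1)}_{\pi_*}$ in place of $C_{\pi_*}$.*

In this range, the order of the exponent depends on how many members are combined, and not on how they are combined. A polynomial guarantee valid for all $A$ requires $m=\Omega(\tau)$, which is the number used by PSDP$_\infty$. At the other end, Theorem 1 with $m=1$ gives a bound exponential in the horizon with only 24 actions.

The hard instances contain many ties between actions. Our last result shows that ties or near-ties are necessary. We say that the *margin* is at least $\Delta$ if, for every $\pi\in\Pi$ and every state $s$, all the actions $a$ such that

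$$
r(s)+\gamma\sum_{s'}P(s'|s,a)v_\pi(s')>(Tv_\pi)(s)-\Delta
$$

have the same transition law $P(\cdot|s,a)$.

**Theorem 3.** *Suppose that $\epsilon(\Pi)=0$, that the margin is at least a known $\Delta>0$, and that $C_{\pi_*}\le C$ for a known $C$. Then for $\delta\in(0,1]$, a variation of SCPI(1) returns a member of $\Pi$ with expected loss at most $\delta$, using $\mathrm{poly}(A,C,H,\log|\Pi|,1/\delta,1/\Delta)$ samples.*

## 4. Discussion, Summary and Future Work

We have shown that the gap between API and CPI or PSDP$_\infty$ cannot be closed by a better algorithm alone. Under the closure assumption of API, the boundary between polynomial and exponential sample complexity lies between two adjacent constants of the hierarchy, $C^{(1,0)}$ and $C^{(1)}_{\pi_*}$. On the hard side of that boundary, closure for $m$ members divides the exponent by $m$.

Closure assumptions are common in policy search (Scherrer & Geist, 2014; Bhandari & Russo, 2024). Weisz et al. (2022) observed that evaluating non-stationary policies may increase the approximation error.

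The closest lower bounds concern finite horizons. Krishnamurthy et al. (2025) show that a covering reset distribution does not suffice without closure. They also show that closure and a simulator do not suffice when a covering distribution exists but is not provided. Li (2026) proves lower bounds with resets when $\Pi$ contains an optimal policy. Theorem 1 grants exact closure, a covered optimal policy in $\Pi$, resets and a simulator at the same time, and it allows arbitrary output policies.

We borrow two devices from this line of work: hiding latent states behind many random labels, and placing decoys in the reset distribution (see also Sekhari et al., 2021). To our knowledge, the corridor and the dependence on $m$ are new. The pairing argument behind Theorem 3 is in the spirit of Angluin & Dohrn (2017).

Some questions remain open. Theorem 1 uses a doubly exponential state space and at least $6(m+1)^2$ actions, and we do not know the right exponent when $A$ is fixed and $m$ is large. It does not cover state-dependent combinations such as majority votes. Finally, Theorems 2 and 3 are statistical results, since the algorithms enumerate $\Pi$. It would be useful to implement them with a classification oracle.

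## A. Proof of Theorem 2

**Parameters.** Set

$$
\zeta=\frac{\delta}{12CH^2},\qquad p=\frac{\delta}{12H},\qquad K=\lceil H\log(4H/\delta)\rceil,\qquad R=\left\lceil\frac{2Km(2+\log|\Pi|)}{p}\right\rceil .
$$

Then $H\lambda^\ell\le\zeta$ and $\gamma^KH\le\delta/4$.

The algorithm makes $2K$ iterations from an arbitrary tuple. It outputs the tuple of an iteration drawn uniformly from $\{K+1,\dots,2K\}$, started in a uniformly drawn slot. A *round* is one pass through steps 2–4. The algorithm aborts, with an arbitrary output in $\mathcal F$, if some $V_j$ becomes empty or if more than $R$ rounds are needed in total.

**Error propagation.** Add the active slot to the state. A tuple is then a stationary deterministic policy of the augmented MDP. Let $\bar\mu$ and $\bar\nu$ be the products of $\mu$ and $\nu$ with the uniform law on slots. The slot evolves independently of the state and remains uniform. Hence $\pi_*$ is still optimal, and $\bar\mu(I-\gamma P_{\pi_*})^{-1}\le CH\bar\nu$.

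Let $w_k$, $P_k$ and $T_k$ be the value, kernel and Bellman operator of the $k$-th tuple. Define

$$
e_k=Tw_{k-1}-T_kw_{k-1},\qquad f_k=(I-\gamma P_k)^{-1}e_k,\qquad \eta_k=(1-\gamma)\bar\nu f_k .
$$

We have $0\le e_k\le H$, and $\eta_k$ is the greedy error of the $k$-th tuple under its own occupancy measure. Since $Tw_{k-1}\ge w_{k-1}$,

$$
w_k-w_{k-1}=(I-\gamma P_k)^{-1}(Tw_{k-1}-w_{k-1})-f_k\ \ge\ Tw_{k-1}-w_{k-1}-f_k .
$$

Therefore $v_*-w_k\le\gamma P_{\pi_*}(v_*-w_{k-1})+f_k$, and by induction

$$
v_*-w_k\le\gamma^kH+\sum_{i=1}^k(\gamma P_{\pi_*})^{k-i}f_i .
$$

We average over $k$ and use $f_i\ge0$:

$$
\begin{aligned}
\frac1K\sum_{k=K+1}^{2K}\bar\mu(v_*-w_k)
&\le\gamma^KH+\frac1K\sum_{i=1}^{2K}\bar\mu(I-\gamma P_{\pi_*})^{-1}f_i\\
&\le\frac\delta4+2CH^2\max_i\eta_i .
\end{aligned}\tag{1}
$$

**The test of step 3.** Fix an iteration $k$. Let $u_j(s)$ be the expectation of $w_{k-1}(s,j')$ over the slot $j'$ that follows $j$, and let

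$$
Q_j(s,a)=r(s)+\gamma\sum_{s'}P(s'|s,a)u_j(s').
$$

The function $u_j$ is the value of a member of $\mathcal F$, namely a cyclic shift of the old tuple or its uniform mixture. So there is $\pi_j^\circ\in\Pi$ such that $Q_j(s,\pi_j^\circ(s))\ge\max_aQ_j(s,a)-\epsilon$ for all $s$.

Let $t_1<t_2<\cdots$ be the times at which slot $j$ is active. In both cases $\mathbb E\gamma^{t_{i+1}}=\lambda\,\mathbb E\gamma^{t_i}$. Since the slot is uniform at all times,

$$
m(1-\gamma)\sum_{i\ge1}\mathbb E\gamma^{t_i}=1,\qquad m(1-\gamma)\sum_{i>\ell}\mathbb E\gamma^{t_i}=\lambda^\ell. \tag{2}
$$

In a given round, define for $\pi,\pi'\in\Pi$

$$
G_j(\pi,\pi')=m(1-\gamma)\,\mathbb E\sum_{i=1}^{\ell}\gamma^{t_i}\big[Q_j(s_{t_i},\pi'(s_{t_i}))-Q_j(s_{t_i},\pi(s_{t_i}))\big].
$$

Here the trajectory starts from $\bar\nu$, uses $\pi$ in slot $j$, and uses the drawn policies in the other slots.

An episode for slot $j$ draws independent times $t$ and $t'$, each equal to $x\ge0$ with probability $(1-\gamma)\gamma^x$. It starts from $\bar\nu$. Up to and including time $t$, it plays uniform actions in slot $j$ and the drawn policies elsewhere. It then follows the old tuple until time $t+t'$.

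If $t=t_i$ for some $i\le\ell$, and the first $i-1$ actions in slot $j$ agree with $\pi$, set

$$
X=mA^i\big(\mathbf 1\{a_t=\pi'(s_t)\}-\mathbf 1\{a_t=\pi(s_t)\}\big)\,H\,r(s_{t+t'}).
$$

Otherwise set $X=0$. When slot $j$ is active at time $t$, the conditional mean of $Hr(s_{t+t'})$ is $Q_j(s_t,a_t)$. Importance weighting therefore gives

$$
\mathbb EX=G_j(\pi,\pi'),\qquad |X|\le mA^\ell H,\qquad \mathbb E|X|\le2H,
$$

so that $\mathbb EX^2\le2mA^\ell H^2$. Let $\hat G_j$ be the average of $X$ over

$$
n_0=\big\lceil6mA^\ell H^2\zeta^{-2}\log(2Rm|\Pi|^2/p)\big\rceil
$$

fresh episodes. Step 3 removes $\pi$ from $V_j$ when $\max_{\pi'\in\Pi}\hat G_j(\pi,\pi')>\epsilon+\zeta$.

By Bernstein's inequality and a union bound, all the estimates of the run are accurate to within $\zeta$ with probability at least $1-p$. Suppose that they are. By (2), $G_j(\pi_j^\circ,\pi')\le\epsilon$ for all $\pi'$, so $\pi_j^\circ$ is never removed. An accepted tuple satisfies $G_j(\pi_j,\pi_j^\circ)\le\epsilon+2\zeta$ for every $j$. Splitting $\eta_k$ by slots and using (2) again,

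$$
\eta_k\le\frac1m\sum_{j=1}^m\big(G_j(\pi_j,\pi_j^\circ)+\epsilon+H\lambda^\ell\big)\le2\epsilon+3\zeta. \tag{3}
$$

**Number of rounds.** Let $E_j$ be the set removed from $V_j$ in a round. It depends only on the policies drawn for the *other* slots and on the episodes for slot $j$. Given the past, it is therefore independent of $\pi_j$, and

$$
\Pr(\pi_j\in E_j\mid\text{past})=\mathbb E\big[\,|E_j|/|V_j|\ \big|\ \text{past}\big].
$$

Over one iteration, the fractions $|E_j|/|V_j|$ add up to at most $\sum_{i\le|\Pi|}1/i\le1+\log|\Pi|$. An iteration thus takes at most $1+m(1+\log|\Pi|)$ rounds in expectation. By Markov's inequality, the limit of $R$ rounds causes an abort with probability at most $p$.

**Conclusion.** An episode uses at most $2H$ samples in expectation. We also abort once $2HRmn_0/p$ samples have been used, which happens with probability at most $p$. This gives the stated sample bound.

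The three failure events contribute at most $3pH=\delta/4$ to the expected loss. By (1) and (3), the expected loss is at most

$$
\frac\delta4+2CH^2(2\epsilon+3\zeta)+\frac\delta4=4CH^2\epsilon+\delta. \qquad\blacksquare
$$

## B. Proofs of Theorem 1 and Corollary 1

**Parameters.** Set

$$
q=\left\lfloor\frac{A-1}{m+1}\right\rfloor,\qquad D=m\ell+1,\qquad L=\ell+D,\qquad \rho=\binom D\ell q^{-\ell}.
$$

We have $q\ge\frac A{m+1}-1\ge\frac{11}{12}\cdot\frac A{m+1}$ and $D/\ell\le m+1$. Hence

$$
\rho\le\left(\frac{e(m+1)}{q}\right)^\ell\le\left(\frac{3(m+1)^2}{A}\right)^\ell. \tag{4}
$$

Among the actions, $(m+1)q$ are pairs $(c,x)$ of a *colour* $c\in[m+1]$ and a *letter* $x\in[q]$. The remaining actions, of which there is at least one, are *fatal*. The set of *keys* is $\Theta=[q]^{6D}$. Each instance has a secret key $\theta\in\Theta$.

**Dynamics.** There are three special states: *start*, *goal* and *dead*. The last two are absorbing. The reward is 1 at goal and 0 elsewhere, and $\mu$ is concentrated on start.

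The other states form $L$ layers. Each has a visible part and a hidden part, and in each a fatal action leads to dead.

*Start.* Under every action, the process stays at start with probability $\gamma$. Otherwise it enters the tree with a table $F:[q]^\ell\to\{0,1\}$, drawn uniformly subject to $F(\theta_1,\dots,\theta_\ell)=1$.

*Tree.* At depth $i\in\{0,\dots,\ell-1\}$, the visible part is $i$ and the hidden part is a table $F:[q]^{\ell-i}\to\{0,1\}$. The action $(c,x)$ replaces $F$ by $F(x,\cdot)$. After the last such move a single bit $b$ remains, and the process enters the corridor.

*Corridor.* At position $t\in\{0,\dots,D-1\}$, the hidden part consists of $b$ and of counters $N(c,\kappa)\in\{0,\dots,t\}$, one for each colour $c$ and key $\kappa$. We write $M(\kappa)=\sum_cN(c,\kappa)$. The visible part consists of $t$, a function $g:\Theta\to[q]$, and the set

$$
Z=\{(c,\kappa):\ \kappa\ne\theta,\ N(c,\kappa)\ge\ell\}. \tag{5}
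$$

The function $g$ is drawn uniformly and afresh whenever a corridor state is entered. The action $(c,x)$ adds one to $N(c,\kappa)$ for every $\kappa$ with $g(\kappa)=x$, and advances the position. After the $D$-th move, the process goes to goal if $b=1$ or $M(\theta)\ge\ell$, and to dead otherwise.

**Hiding the hidden parts.** Let $\mathcal H$ be the finite set of all hidden parts, and let $Y=\lceil\rho^{-2}\rceil$. Besides $\theta$, an instance has a secret bijection $\psi$ from $\mathcal H\times[Y]$ to a fixed set of *tags*.

A non-special state is a pair (visible part, tag). Its hidden part is obtained from the tag through $\psi^{-1}$. Whenever the dynamics or a reset produce a hidden part $h$, the tag is $\psi(h,y)$ for a fresh uniform $y\in[Y]$.

Some pairs are inconsistent, because the hidden part does not fit the layer or because (5) fails. These states are never reached, and all their actions lead to dead. We have thus defined a fully observed MDP whose state space does not depend on $(\theta,\psi)$.

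**The policy space.** Let $\Pi=\{\pi_{c,\kappa}:c\in[m+1],\ \kappa\in\Theta\}$, where $\pi_{c,\kappa}$ acts as follows.

- At depth $i$ of the tree, it plays $(c,\kappa_{i+1})$.
- In the corridor, it plays a fatal action if $(c,\kappa)\in Z$, and $(c,g(\kappa))$ otherwise.
- At the special states, it plays an arbitrary fixed action.

These policies read only visible parts, so $\Pi$ does not depend on the instance. Moreover, $\log|\Pi|\le\log(m+1)+6D\log q\le7D\log A$.

**Proof of (i).** Fix $m$ members of $\Pi$, and let $c^\circ$ be a colour that none of them has. We show that $\pi^\circ=\pi_{c^\circ,\theta}$ is greedy for the value of every deterministic schedule over these members, whatever its horizon. Since $\pi^\circ$ does not depend on the schedule, the claim for random schedules follows by averaging.

At special and inconsistent states, all actions have the same effect. At any other state, the number of moves before the end of the corridor is fixed. The value obtained by playing an action and then the schedule is thus the probability of reaching goal, multiplied by a nonnegative factor that does not depend on the action. Fatal actions give probability zero, so it suffices to compare the others.

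*Corridor states.* By (5), $\pi^\circ$ plays $a^\circ=(c^\circ,g(\theta))$. Let $a$ be any non-fatal action. Compare the run that begins with $a^\circ$ to the run that begins with $a$, using the same functions $g$ afterwards. After the first move, two inequalities hold:

- the counter of each of the $m$ members is no larger in the $a^\circ$-run, because $c^\circ$ is not its colour;
- $M(\theta)$ is no smaller in the $a^\circ$-run, because $a^\circ$ increases it.

Suppose that the $a$-run reaches goal. Then the member that acts at each step is outside $Z$ in that run. By induction, it is also outside $Z$ in the $a^\circ$-run, the two runs play the same action, and both inequalities persist. So the $a^\circ$-run reaches goal as well.

*Tree states.* Members of $\Pi$ play no fatal action in the tree. All non-fatal actions therefore lead to the entrance of the corridor at the same time, with zero counters, and they can affect only $b$. We show that $b$ does not matter.

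The actions played in the corridor do not depend on $b$. Suppose that none of them is fatal. Since $D>m\ell$, some member $\pi_{c,\kappa}$ moves more than $\ell$ times. Each of its moves increases $N(c,\kappa)$, so its move number $\ell+1$ would have been fatal if $\kappa\neq\theta$. Hence $\kappa=\theta$ and $M(\theta)\ge\ell$, and the run reaches goal whatever $b$ is. All non-fatal actions are therefore greedy in the tree.

**Proof of (ii).** Let $\pi_*=\pi_{1,\theta}$. At consistent states it never plays a fatal action, and it increases $M(\theta)$ at every move in the corridor. It therefore reaches goal whenever any policy can, and it is optimal.

Define a distribution $\nu_j$ on each layer $j\in[L]$.

- On a layer of the tree, $F$ is uniform among all tables.
- At position $t$ of the corridor, $b=1$, $g$ is uniform and $N(1,\theta)=t$. The counters $N(1,\kappa)$ for $\kappa\ne\theta$ are independent $\mathrm{Binomial}(t,1/q)$ variables, and the other counters are zero.

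From start, $\pi_*$ enters each corridor layer with law exactly $\nu_j$. It enters each tree layer with the law $\nu_j$ conditioned on one entry of $F$, which is at most $2\nu_j$.

Let $\beta=\sqrt\gamma$. The reset distribution $\nu$ gives mass $\frac12$ to start, mass $\frac12\beta^L$ to goal, and weight $\frac12(1-\beta)\beta^{j-1}$ to $\nu_j$.

At time $i$, the probability of being in layer $j$ is at most $1-\gamma\le2(1-\beta)$, and it is zero unless $j\le i$. Goal is not reached unless $i>L$, and $\pi_*$ never reaches dead. It follows that $c_{\pi_*}(i)\le8\beta^{-i}$, and

$$
C^{(1)}_{\pi_*}\le\frac{8(1-\gamma)}{1-\beta}\le16 .
$$

**Proof of (iii).** Draw $\theta$ and $\psi$ uniformly. Run the learner, then run its output for one test episode from start. The time $W$ at which this episode enters the tree is independent of everything that precedes it, and we condition on it.

Apart from this waiting period, the experiment makes at most $n'=n+L+1$ draws, where $n$ is the learner's budget. By (4), $n'\le1/(20\rho)$. We show that the test episode reaches goal with probability at most $3/4$.

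*Step 1: the tags carry no information.* The indices $y$ are all distinct except with probability at most $n'^2/Y\le1/20$. As long as they are distinct, revealing $\psi$ lazily shows that each new tag is uniform among the unused ones, whatever the hidden part. At a cost of $1/20$ in probability, we may therefore assume that tags are drawn without replacement, independently of everything else.

*Step 2: an experiment without a secret.* Define a *null* experiment by four changes:

- the table drawn from start is uniform;
- $Z=\{(c,\kappa):N(c,\kappa)\ge\ell\}$;
- the last move leads to goal only if $b=1$;
- in a corridor reset, $N(1,\theta)$ is binomial like the other counters of colour 1.

This experiment is independent of $\theta$. In its test episode, the table is fresh and nothing visible depends on it before the last move. So $b$ is a fair bit, and goal is reached with probability at most $1/2$.

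Couple the two experiments by using the same random draws. To obtain the real one, overwrite $F(\theta_1,\dots,\theta_\ell)$ by 1 in the tables drawn from start, and overwrite $N(1,\theta)$ by $t$ in corridor resets. Consider two events of the null experiment:

- $\mathcal E_1$: some chain of transitions from start crosses the tree with the letters $\theta_1,\dots,\theta_\ell$;
- $\mathcal E_2$: some counter vector that is generated, including after a last move, has $M(\theta)\ge\ell$.

Outside $\mathcal E_1$, the bits $b$ agree in the two experiments. Outside $\mathcal E_2$, the sets $Z$ agree. Outside both, the outcomes of last moves also agree. Indeed, a state that descends from a corridor reset has $b=1$ in both experiments, and any other corridor state has the same counters in both, with $M(\theta)<\ell$. The observations and actions thus coincide outside $\mathcal E_1\cup\mathcal E_2$.

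*Step 3: these events are rare.* The null experiment spells at most $n'$ words in the tree, independently of $\theta$. So $\Pr(\mathcal E_1)\le n'q^{-\ell}$.

For a counter vector, let $\phi(v)$ be the fraction of keys with $M(\kappa)\ge v$. Let $\xi=(2q)^{-D}$. Call a corridor state *typical* if, for all $v\in[\ell]$:

- for every letter $x$, the fraction of keys with $M(\kappa)\ge v-1$ and $g(\kappa)=x$ is at most $\phi(v-1)/q+\xi$;
- if the state was drawn by a reset at position $t$, then $\phi(v)\le\binom tvq^{-v}+\xi$.

When a state is created, $g$ is independent of its counters. Also, a $\mathrm{Binomial}(t,1/q)$ variable is at least $v$ with probability at most $\binom tvq^{-v}$. By Hoeffding's inequality, a new state fails to be typical with probability at most

$$
\ell(q+1)\exp(-2|\Theta|\xi^2)\le q^{-D},
$$

because $|\Theta|\xi^2\ge(2q)^D\ge\ell(q+1)$.

A move from a typical state produces counters with $\phi'(v)\le\phi(v)+\phi(v-1)/q+\xi$, whichever action is chosen. If all states are typical, induction on $t$ with Pascal's rule shows that all counter vectors at position $t\le D$ satisfy

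$$
\phi(v)\le\binom tvq^{-v}+(2^t-1)\xi\qquad(0\le v\le\ell).
$$

In particular $\phi(\ell)\le\rho+q^{-D}$. Since $\theta$ is uniform and independent of the null experiment,

$$
\Pr(\mathcal E_1\cup\mathcal E_2)\le n'\big(q^{-\ell}+\rho+2q^{-D}\big)\le4n'\rho\le\tfrac15 .
$$

*Step 4: the loss.* Given $W$, the test episode reaches goal with probability at most $\frac12+\frac15+\frac1{20}=\frac34$. Its return is $\gamma^{W+L}H$ if it does and zero otherwise, whereas $\pi_*$ always reaches goal. Since $\mathbb E\gamma^W=\gamma/(1+\gamma)$, the expected loss averaged over the instances is at least

$$
\frac{\gamma^{L+1}H}{4(1+\gamma)}>\frac{\gamma^{(m+1)\ell+2}H}{8}. \qquad\blacksquare
$$

**Proof of Corollary 1.** The assumptions give $\tau\ge10$.

For the lower bound, apply Theorem 1 with $\ell=\lfloor\tau/(4m)\rfloor\ge\tau/(8m)$. Then $(m+1)\ell\le\tau/2$, so the loss exceeds

$$
\gamma^{\tau/2}H/32=\sqrt{\delta H}/32\ge\delta .
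$$

Moreover, $A/(3(m+1)^2)\ge\sqrt A$, $(m+1)\ell+2\le\tau$ and $\log|\Pi|\le B$. The instances are closed for all three families.

For the upper bound, apply Theorem 2, using its periodic version for $\mathrm{Sch}_m$. We have $\log(12CH^3/\delta)\le5\log(H/\delta)$. For mixtures, $x=m(1-\gamma)/\gamma$ is at most 2, so

$$
\log(1/\lambda)=\log(1+x)\ge\frac x2\ge\frac m2\log(1/\gamma).
$$

The same lower bound on $\log(1/\lambda)$ is immediate for periodic policies. Hence $\ell\le\lceil10\tau/m\rceil\le11\tau/m$. $\blacksquare$

## C. Proof of Theorem 3

We keep $\zeta$, $p$, $K$ and the outer loop of Appendix A, with $m=1$. Fix an iteration and let $v$ be the value of the old policy. For $\pi,\pi'\in\Pi$, write

$$
e_\pi=Tv-T_\pi v,\qquad E(\pi,\pi')=d_{\pi,\nu}\,e_{\pi'} .
$$

By (1), it suffices to find at each iteration some $\pi\in\Pi$ with $E(\pi,\pi)\le3\zeta$.

**A pairing inequality.** Let $\Lambda=1+H^2/\Delta$. We claim that for all $\pi,\pi'\in\Pi$,

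$$
E(\pi,\pi)\le\Lambda\big(E(\pi,\pi')+E(\pi',\pi)\big). \tag{6}
$$

Start both policies from the same state drawn from $\nu$. Let them move together until the first time $U$ at which their transition laws at the current state differ. The two trajectories agree up to and including time $U$, so

$$
E(\pi,\pi)\le E(\pi',\pi)+H\,\mathbb E\gamma^U .
$$

When $U$ is finite, the margin gives $e_\pi(s_U)+e_{\pi'}(s_U)\ge\Delta$. The state $s_U$ lies on both trajectories, so

$$
\Delta\,\mathbb E\gamma^U\le H\big(E(\pi',\pi)+E(\pi,\pi')\big).
$$

This proves (6).

**The modified round.** Let $\zeta'=\zeta/(4\Lambda)$ and $R=\lceil2K(5+2\log|\Pi|)/p\rceil$. Draw $\pi$ uniformly from the current set $V$. Since $\Pi$ contains a greedy policy for $v$,

$$
E(\pi,\pi')=\max_{\pi''\in\Pi}d_{\pi,\nu}\big(T_{\pi''}v-T_{\pi'}v\big).
$$

Collect episodes that follow $\pi$ for a geometric time $t$, play one uniform action, and then follow the old policy. With $t'$ as in Appendix A, the variable $A\,\mathbf 1\{a_t=\pi'(s_t)\}\,Hr(s_{t+t'})$ lies in $[0,AH]$ and has mean $d_{\pi,\nu}T_{\pi'}v$.

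By Hoeffding's inequality, polynomially many episodes give estimates $\hat E(\pi,\pi')$ that are accurate to within $\zeta'$ for all $\pi'$, with probability at least $1-p/R$. Remove from $V$ every $\pi'$ with $\hat E(\pi,\pi')>\zeta'$. Accept $\pi$ if $\hat E(\pi,\pi)\le2\zeta$, whether or not it was removed.

While the estimates are accurate, the greedy policy stays in $V$, and an accepted policy satisfies $E(\pi,\pi)\le3\zeta$.

**Number of rounds.** Call $\pi$ *bad* if $E(\pi,\pi)>\zeta$. An accurate round rejects only bad policies. Let $\chi(\pi)$ be the fraction of $\pi'\in V$ with $E(\pi,\pi')>2\zeta'$. An accurate round removes all of these.

If $\pi$ is bad, then by (6), for every $\pi'$, one of $E(\pi,\pi')$ and $E(\pi',\pi)$ exceeds $2\zeta'$. Taking $\pi$ and $\pi'$ independent and uniform in $V$, symmetry gives

$$
\Pr(\pi\text{ is bad})\le2\,\mathbb E\chi(\pi).
$$

Consider the rounds of one iteration, up to acceptance or up to the first inaccurate round. The values $\chi(\pi)$ add up to at most $2+\log|\Pi|$, and every round but the last draws a bad policy. The expected number of these rounds is thus at most $5+2\log|\Pi|$.

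By Markov's inequality, the run exhausts $R$ accurate rounds without finishing with probability at most $p$. We cap the number of samples and conclude as in Appendix A, with $\epsilon=0$. $\blacksquare$
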